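# Coupling, Criticality and Perfect Sampling for the Multiserver-Job Stochastic Recurrence Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Multiserver-Job Queuing Model (MJQM), each job holds several of the $s$ servers at once. Baccelli, Olliaro, Ajmone Marsan and Marin identified a threshold $\lambda_c$ for the arrival rate $\lambda$, below which the first-come first-served system, started empty, has a finite weak limit. We strengthen their theorem, assuming positive service times and finite mean service and inter-arrival times.

For i.i.d. input, and more generally for stationary ergodic input satisfying a finite-energy condition, the workload couples from every initial state with a unique stationary regime if and only if $\lambda<\lambda_c$. In the same class, we determine all inputs for which the workload stays tight at $\lambda=\lambda_c$. For arbitrary stationary ergodic input with rescaled arrival times, coupling holds at almost every rate below $\lambda_c$. Finally, for i.i.d. input with a computable law, we give a stationary majorant and a perfect sampler that halts almost surely whenever $\lambda<\lambda_c$. This answers a question of the same authors.

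## 1 Introduction

A job in a data center may need a single core or a large part of the machine. Under First-Come First-Served (FCFS) scheduling, a job that does not fit holds up everything behind it, so servers idle while work is waiting. Capacity therefore cannot be read off from the mean work per job.

Baccelli, Olliaro, Ajmone Marsan and Marin [1] describe this system by the Multiserver-Job Stochastic Recurrence Equation (MJSRE). Their main result [1, Theorem 5.1] places the stability threshold at $\lambda_c=1/\gamma$, where $\gamma$ is the growth rate of the pile formed when all jobs arrive at once. The proof applies the saturation rule [2], which concerns the system started empty and is silent at $\lambda=\lambda_c$.

Three questions remain. Does the steady state depend on the initial state? What happens at the threshold? Can a backward simulation certify that it has reached the steady state? The last question is posed in [1, Appendix A], which asks for a computable stationary majorant with the same stability region as the queue.

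**Our contribution.** Throughout, service times are positive, and service and inter-arrival times have finite means.

- For finite-energy input, which includes all i.i.d. input, every trajectory meets one and the same finite stationary trajectory exactly when $\lambda<\lambda_c$ (Theorem 1(a)). No density is needed, and the system may never empty.
- For the same inputs, the workload diverges in probability at $\lambda=\lambda_c$, apart from one explicit family of ordinary multiserver queues (Theorem 1(b)).
- For every stationary ergodic input, with the rate varied by rescaling arrival times, coupling holds at Lebesgue-almost every $\lambda<\lambda_c$ (Theorem 2). Exceptional rates can occur.
- For i.i.d. input with a computable law, we construct the requested majorant and a perfect sampler. The sampler halts almost surely for every $\lambda<\lambda_c$ and does not need the value of $\gamma$ (Theorem 3).

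Section 2 discusses earlier results and Section 3 fixes notation. Section 4 develops the coalescence argument, which Section 5 applies to stability. Section 6 treats perfect sampling, and Section 7 concludes.

## 2 Prior Work

When every job needs one server, Kiefer and Wolfowitz [4] proved uniqueness of the stationary law for i.i.d. input, and Charlot, Ghidouche and Hamami [5] proved Harris recurrence. The standard argument repeats a favorable job until the initial state is flushed out. For stationary ergodic input, uniqueness can fail [6]. Minimal and maximal solutions, and their behavior under perturbation of the input, are studied in [7]. The proof of Theorem 2 uses a comparison of that kind.

For the MJQM, stability criteria are known for exponential service [8], and for regenerative arrivals with particular service laws [9, 10]. Mean response times for Poisson arrivals and phase-type service are analyzed in [11]. For general input, the closest results are those of [1–3]. We know of no earlier proof of uniqueness, or classification of the critical case, for general i.i.d. input.

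Deducing coupling from an input pattern of positive probability is the idea behind Borovkov's renovating events [12] and Mairesse's theory of random (max,+) products [13]. Here the difficulty is to find a pattern, since a stable MJQM may have no favorable job (Remark 1). We use patterns that depend on the state and erase only an infinitesimal perturbation, and we show that this suffices.

Our sampler is an instance of dominated coupling from the past [14, 15], with the sandwich test used for ordinary multiserver queues in [16–18]. As shown in [1, Appendix A], the random-assignment bound of [18] loses part of the MJQM stability region. We start instead from the batch upper-bound queue of Baccelli and Foss [3, Corollary 2], and turn it into an integer-valued chain whose time reversal is computable.

## 3 Background

### 3.1 Model Description

The input is a stationary ergodic sequence of *marks* $\xi_n=(\alpha_n,\sigma_n,\tau_n)$, $n\in\mathbb Z$, with common law $\mu$. Job $n$ has *size* $\alpha_n\in\{1,\dots,s\}$ and service time $\sigma_n>0$. It arrives at $t_n$, where $t_0=0$ and $t_{n+1}-t_n=\tau_n\ge0$. We assume $\mathbb E\sigma_0<\infty$ and $\mathbb E\tau_0=1/\lambda\in(0,\infty)$. The components of a mark may be dependent.

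A *state* is a vector with $0\le x^1\le\dots\le x^s$. Let $U=(1,\dots,1)$. The map $g_n$ replaces the first $\alpha_n$ coordinates of an ordered vector $x$ by $x^{\alpha_n}+\sigma_n$ and sorts the result. The MJSRE for the workload $W_n$, and its version for $D_n=W_n+t_nU$, are

$$W_{n+1}=(g_n(W_n)-\tau_nU)^+,\qquad D_{n+1}=g_n(D_n)\vee t_{n+1}U. \tag{1}$$

Write $F_{m,n}$ for the map $W_m\mapsto W_n$, and put $g_{m,n}=g_{n-1}\circ\dots\circ g_m$. The *pile* is $H_{m,n}=g_{m,n}(0)$. For a *word* $w$, meaning a finite list of marks, $H(w)$ is its pile, $Z(w)=H^s(w)$, and $T(w)$ is the sum of its inter-arrival times. We use four elementary facts.

**(F1)** Each $g_n$ is nondecreasing [1, Lemma 1] and commutes with adding multiples of $U$. Hence $Z$ is subadditive under concatenation. Also, $F_{m,n}$ is nondecreasing and nonexpansive in the sup norm, and $F_{m,n}(x)\ge g_{m,n}(x)-(t_n-t_m)U$.

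**(F2)** Job $n$ starts at $\beta_n=D_n^{\alpha_n}$. By induction, the coordinates of $D_{n+1}$ that exceed $\beta_n\vee t_{n+1}$ are the release times of the servers then held by jobs up to $n$ or by initial work. All other coordinates equal $\beta_n\vee t_{n+1}$. In particular, $Z(w)-H^1(w)$ is at most the longest service time in $w$.

**(F3)** If nondecreasing start times $\beta'_n\ge t_n$ never require more than $s$ servers, counting initial work, then $\beta_n\le\beta'_n$ for all $n$. Indeed, by induction, an earlier job running at time $\beta'_n$ under FCFS is also running in the other schedule, so job $n$ fits. Taking all $t_n=0$ gives the same statement for piles.

**(F4)** Let $a$ and $b$ be the largest and smallest sizes of positive probability, and put
$$k=\lfloor s/a\rfloor,\qquad K=\lfloor s/b\rfloor .$$
If $k=K$, then any $k$ jobs fit together and no $k+1$ do. Started empty, the system then has the start and completion times of the ordinary $k$-server queue.

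### 3.2 Loynes' Sequence and the Saturation Rule

Almost surely, $H^s_{0,n}/n$ and $H^s_{-n,0}/n$ converge to $\gamma=\inf_n\mathbb EH^s_{0,n}/n$. We have $\gamma\ge\mathbb E\sigma_0/s>0$, and $\gamma=\mathbb E\sigma_0/k$ when $k=K$. Put $\lambda_c=1/\gamma$.

Let $M_n$ be the increasing limit of $F_{-m,n}(0)$ as $m\to\infty$. The saturation rule ([1, Theorem 5.1]; [3, Lemma 3 and Theorem 1]) states that $M_0^s$ is either a.s. finite or a.s. infinite. It is finite if $\lambda<\lambda_c$ and infinite if $\lambda>\lambda_c$. When finite, $(M_n)$ is a stationary solution of (1).

**Lemma 1.** *If $M_0^s=\infty$, then $W_n^1\to\infty$ in probability from every initial state.*

*Proof.* Start empty at job $-n$. For $-n\le j<0$, (F2) gives $D_{j+1}\ge\beta_jU$, so $D_0^1\ge\beta_j+H^1_{j+1,0}$. Also $D_0^s=\max_j(\beta_j+\sigma_j)^+$. Therefore
$$D_0^s-D_0^1\le\sup_{j<0}\,(\sigma_j-H^1_{j+1,0})^+ .$$
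The right side is finite, because $\sigma_j=o(|j|)$ and, by (F2), $H^1_{j+1,0}/|j|\to\gamma$. Thus $M_0^1=\infty$. Finally, $W_n\ge F_{0,n}(0)$, which has the law of $F_{-n,0}(0)$. ∎

### 3.3 Strong Stability and Finite Energy

The system is *strongly stable* if $M_0$ is finite and, for every $v>0$, almost surely $F_{0,n}(0)=F_{0,n}(vU)$ for all large $n$.

By monotonicity, every finite initial state, even one that depends on the input, then satisfies $W_n=M_n$ eventually. So $W_n$ converges in total variation, and $(M_n)$ is the only finite stationary solution. Moreover, Loynes' sequence reaches its limit in finite time, since $\mathbb P(F_{-n,0}(0)=M_0)=\mathbb P(F_{0,n}(0)=M_n)\to1$.

Borrowing a term from percolation, we say that the input has *finite energy* if the conditional law of $\xi_0$ given $(\xi_n)_{n<0}$ a.s. has the same null sets as $\mu$. By induction, the conditional law of $(\xi_0,\dots,\xi_{n-1})$ given the past then has the same null sets as $\mu^{\otimes n}$. Every i.i.d. input has finite energy. So does an input of i.i.d. jobs carried by an independent, irreducible, finite-state Markov-modulated Poisson process with positive rates.

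## 4 Coalescence in the Multiserver-Job Stochastic Recurrence Equation

### 4.1 The Coalescence Radius

Suppose that $M_0$ is finite. Let $\mathcal B_n(r)$ be the set of states within sup distance $r$ of $M_n$. Its least and greatest elements are $(M_n-rU)^+$ and $M_n+rU$. Define
$$R_n=\sup\{r\ge0:\ F_{n,m}\text{ is constant on }\mathcal B_n(r)\text{ for some }m\ge n\}.$$

**Lemma 2.** *There is a constant $\rho\in[0,\infty]$ such that $R_n=\rho$ a.s. for every $n$. If $\rho=\infty$, the system is strongly stable.*

*Proof.* By (F1), $F_{n,n+1}$ maps $\mathcal B_n(r)$ into $\mathcal B_{n+1}(r)$, so $R_n\ge R_{n+1}$. The two variables have the same law and are therefore a.s. equal. Ergodicity makes them constant. For the last claim, $0$ and $vU$ both lie in $\mathcal B_0(r)$ when $r$ is large. ∎

### 4.2 Local Coalescence

**Lemma 3.** *Let the marks be i.i.d. with law $\mu$, and suppose that $\mu^{\otimes\ell}(Z<T)>0$ for some $\ell$. Given finitely many states, with positive probability some $F_{0,n}$ is constant in a neighborhood of each of them.*

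*Proof.* It suffices to prove the following one-sided statement. For each state $z$ and each choice of sign, with positive probability there is an $n$ such that

$$F_{0,n}((z\pm\varepsilon U)^+)=F_{0,n}(z)\quad\text{for all small }\varepsilon>0. \tag{2}$$

Indeed, (2) persists as $n$ grows, and $F_{0,n}((z\pm\varepsilon U)^+)$ always lies between $F_{0,n}(z)$ and $(F_{0,n}(z)\pm\varepsilon U)^+$. By the strong Markov property, we can treat the pairs of a state and a sign one after another. Both signs together give local constancy, by monotonicity.

**The case $k=K$.** This is the classical argument. Since $kZ$ is at least the total service time, $\mu(\sigma<k\tau)>0$. Choose $\bar\sigma<k\underline\tau$ with $\mu(\sigma\le\bar\sigma,\ \tau\ge\underline\tau)>0$, and consider a run of such marks.

For all initial states below $vU$, the times $\beta'_n=t_n\vee(v+\bar\sigma\lfloor n/k\rfloor)$ satisfy the hypothesis of (F3), because $\beta'_{n+k}\ge\beta'_n+\bar\sigma$. They equal $t_n$ from a deterministic index $n_0$ on. So these later jobs start on arrival, and all older work has left by $t_{n_0+k}$. By (F2), $F_{0,n_0+k}$ is constant on the states below $vU$. Taking $v>z^s$ gives (2).

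**The case $k<K$.** Treat $\varepsilon$ as a positive infinitesimal. That is, run (1) from $(z\pm\varepsilon U)^+$ on numbers $y+y'\varepsilon$, ordered lexicographically. For a fixed finite word, this agrees with the real computation for all small $\varepsilon>0$. Call a number *clean* if $y'=0$. By continuity, (2) holds once all coordinates of $D_n$ are clean.

We steer the input. Each new mark, or word, is drawn from its law conditioned on a set of positive measure, and this set may depend on the history. The law of any finite number of steered marks is absolutely continuous with respect to the product law. It is therefore enough to make $D_n$ clean in a.s. finitely many steered steps.

*Step 1: one job with a clean completion time.* Choose $\eta>0$ with $\mu^{\otimes\ell}(Z\le T-\eta)>0$. Feed the jobs of such words until one of them starts on arrival.

As long as none does, the maxima in (1) change only coordinates that the next job overwrites. Job $j\ell$ would then start by time $z^s+1+t_{j\ell}-j\eta$. For large $j$ this precedes its arrival, which is impossible. So some job starts on arrival, and its completion time is clean.

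*Step 2: rows and colors.* View $D_n$ as a row of $s$ cells in increasing order of value. Feeding a job of size $c$ deletes the first $c$ cells and inserts a *block* of $c$ equal cells, which we place behind all cells of smaller or equal value. Taking the maximum with $t_{n+1}$ preserves order, equality and cleanness.

An insertion never cuts a block. Since $\sigma_n>0$, whatever remains of the block that contained cell $c$ stays at the head of the row. We call this remainder the *pool* and write $f$ for its size. From now on, "block" means a complete block behind the pool.

Color the block of the last job of Step 1 white, and all other cells black. Give each new block of size $c$ the color that cell $c$ had just before the job was fed. White cells are then always clean, so it suffices to make the row white.

Fix a small $\sigma_*>0$. We now feed only jobs of sizes $a$ and $b$, with service times at least $\sigma_*$. We also require the service times of successive jobs of size $b$ to be nondecreasing. This is allowed, because $\mu(\alpha=b,\sigma\ge y)>0$ for almost every service time $y$ of a job of size $b$. Two properties follow.

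- **(R1)** Every cell is eventually deleted. Indeed, $\beta_{n+s}\ge\beta_n+\sigma_*$, so new blocks are eventually all inserted behind that cell.
- **(R2)** A new $b$-block goes behind every $b$-block created since Step 1, because their start times and service times are both nondecreasing.

Call a row *narrow* if it consists of a pool of size $f_0=s-Kb<b$ and $K$ blocks of size $b$ created since Step 1. Feeding jobs of size $b$ until all older cells are gone produces a narrow row.

This row has a white block. To see this, consider the first job that deletes a cell of a white block of size at least $b$. Cell $b$ then lies in that block, so the job creates another white block.

*Step 3: two moves.* When a block is replaced by a single block of the same color, we keep its name.

- *Renewal.* If the first block has size $c>f$, feed a job of size $c$. The block keeps its size and color, and $f$ is unchanged. When $f<b$, repeated renewals bring any chosen block to first place, by (R1).
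- *Splitting.* If $f<b$ and the first block has size $a$, feed $\lfloor(f+a)/b\rfloor$ jobs of size $b$. The block is replaced by that many $b$-blocks of its color, and the new pool is again smaller than $b$.

*Step 4: removing a black block.* We show that a narrow row with blocks of both colors can be turned into a narrow row with fewer black blocks.

Suppose first that $f_0+b<a$. Put $q=\lceil(a-f_0)/b\rceil$, so that $2\le q\le K$. By (R2), renewals rotate the blocks of a narrow row cyclically. Rotate until block $q-1$ is black and block $q$ is white, and feed a job of size $a$. The first $q$ blocks are replaced by one white $a$-block, and the pool has size $f_0+qb-a<b$. Bring the $a$-block to first place and split it. This yields $q$ white $b$-blocks, as required.

Suppose now that $f_0+b\ge a$. Put
$$d=a-b,\qquad e=\lfloor f_0/d\rfloor,\qquad f_1=f_0-ed .$$
Then $0\le f_1<d\le f_0<b$. Since $k<K$, we have $Ka>s$, that is, $Kd>f_0$. Hence $1\le e\le K-1$. Fix a black block $X$ and a white block $Y$, and proceed as follows.

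1. Choose $e$ blocks, including $Y$ but not $X$. Bring each to first place and feed a job of size $a$. Each becomes an $a$-block of the same color and takes $d$ cells from the pool. The pool ends with size $f_1$.
2. Bring $X$ to first place and feed a job of size $a$. Since $f_1+b<a<2b$, cell $a$ lies in the second block. So $X$ disappears, and the second block becomes an $a$-block of its own color. The pool now has size $f_1+b$ or $f_1+b-d$.
3. While the pool has size $f_1+b$, feed jobs of size $a$. Each either renews an $a$-block, or turns a $b$-block into an $a$-block of the same color and lowers the pool to $f_1+b-d$. Stop as soon as the pool is lowered or $Y$ is renewed. By (R1), one of these occurs.
4. If the pool still has size $f_1+b$, it is the white remainder of $Y$. Feed a job of size $b$, which creates an extra white block. Otherwise the pool has size $f_1+b-d<b$. Bring $Y$ to first place and split it into $\lfloor(f_1+2b)/b\rfloor=2$ white blocks.

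There are again $K$ blocks, so $f\le f_0<b$, and one fewer block is black. Split the $a$-blocks one at a time. At most $K$ blocks fit in a row, so each yields exactly one $b$-block. The resulting row is narrow.

Repeating Step 4 makes all blocks white. One more renewal makes the pool white as well. ∎

**Remark 1 (Why repeating one job is not enough).** Let $s=5$, and let $(\alpha,\sigma)$ be i.i.d., equal to $(3,1)$ or $(2,2)$ with equal probability. At its start epochs, the pile is in one of three situations:

- all servers are free and the next job is unseen;
- all servers are free and the next job is known to have size 3;
- one job of size 2 is half done.

These form a Markov chain with stationary weights $2:1:3$. The mean numbers of jobs started are $7/4$, $3/2$ and $1$, and the mean times to the next epoch are $5/4$, $1$ and $1$. Hence $\gamma=13/16$. For constant $\tau\in(13/16,1)$ the system is stable. Yet it never empties, and either class alone would overload it.

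## 5 Stability Analysis

### 5.1 Finite-Energy Input

Call the input *balanced* if $k=K$, $\sigma_0=k\tau_0$ a.s., and either $k=1$ or $\sigma_0$ is bounded. If $\sigma_0$ and $\tau_0$ are independent, this is just the critically loaded $D/D/k$ queue.

**Theorem 1.** *Under the assumptions of Section 3.1, let the input have finite energy; for instance, let it be i.i.d.*

*(a) The system is strongly stable if and only if $\lambda<\lambda_c$.*

*(b) If the input is balanced, then $\lambda=\lambda_c$ and $M_0$ is bounded. For every other input with $\lambda\ge\lambda_c$, we have $W_n^1\to\infty$ in probability from every initial state.*

*Proof.* **Below the threshold.** Let $\lambda<\lambda_c$. Then $M_0$ is finite, and $\mathbb P(H^s_{0,\ell}<t_\ell)>0$ for some $\ell$. By finite energy, $\mu$ satisfies the hypothesis of Lemma 3.

Suppose that $\rho<\infty$. The states $z_\pm=(M_0\pm\rho U)^+$ depend only on the past. By Lemma 3 and finite energy, with positive probability there are $n$ and $\varepsilon>0$ such that $F_{0,n}$ is constant on each of the closed balls of radius $\varepsilon$ around $z_+$ and $z_-$.

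For large $m$, the map $F_{0,m}$ is also constant on $\mathcal B_0((\rho-\varepsilon)^+)$, which meets both balls. So $F_{0,m}$ takes the same value at the least and greatest elements of $\mathcal B_0(\rho+\varepsilon)$, and it is constant on that set. Thus $R_0>\rho$ with positive probability, contradicting Lemma 2. Hence $\rho=\infty$, and the system is strongly stable.

**Balanced input.** Here $\gamma=\mathbb E\sigma_0/k=\mathbb E\tau_0$, so $\lambda=\lambda_c$. Let $S_n$ be the total workload at $t_n$ of the $k$-server queue in (F4), and let $I_n\ge0$ be its total idle time in $[t_n,t_{n+1}]$. Since $\sigma_n=k\tau_n$,

$$S_{n+1}=S_n+I_n. \tag{3}$$

Start empty. If $k=1$, then $S_n\equiv0$. If $\sigma_0\le\bar\sigma$, then $I_n>0$ implies that no earlier job is waiting at $t_{n+1}$, so $S_{n+1}\le k\bar\sigma$. By (3), $S_n\le k\bar\sigma$ for all $n$. In both cases $M_0$ is bounded.

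**At the threshold.** In view of Lemma 1 and the saturation rule, one case remains: $\lambda=\lambda_c$ with $M_0$ finite. We must show that the system is then not strongly stable and that the input is balanced. Define
$$\Delta_{m,n}=\min_i\{M_n^i+t_n-t_m-g_{m,n}(M_m)^i\}.$$
By (F1), $\Delta$ is nonnegative and superadditive, and
$$t_n-H^s_{0,n}-M_0^s\ \le\ \Delta_{0,n}\ \le\ t_n-H^s_{0,n}+M_n^s .$$
The upper bound shows that $\Delta_{0,n}/n\to0$ in probability. For fixed $n$, superadditivity and stationarity give
$$\mathbb E[\Delta_{0,n}\wedge1]\le\mathbb E[(\Delta_{0,jn}/j)\wedge1]\longrightarrow0\qquad(j\to\infty).$$
So $\Delta_{0,n}=0$ a.s., and the lower bound yields $H^s_{0,n}\ge t_n-M_0^s$.

Choose $c$ with $\mathbb P(M_0^s\le c)>0$. This event depends only on the past, so finite energy gives $H^s_{0,n}\ge t_n-c$ a.s. By (F1), for every state $x$,

$$F_{0,n}(x)^s\ge x^1-c. \tag{4}$$

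By ergodicity, $M_n^s\le c$ for infinitely many $n$. Taking $x=vU$ with $v>2c$ in (4) rules out strong stability. Taking $x=M_0$ gives $M_0^1\le2c$ a.s., and hence $H^1_{0,n}-t_n\le M_n^1\le2c$.

By continuity, the bounds $Z(w)\ge T(w)-c$ and $H^1(w)\le T(w)+2c$ hold for every word over the support of $\mu$. Together with (F2), they give

$$\sup_w|Z(w)-T(w)|<\infty \tag{5}$$

when $w$ ranges over the words on any finite subset of that support. A single mark repeated $n$ times has $Z=\sigma\lceil n/\lfloor s/\alpha\rfloor\rceil$. Therefore $\sigma_0=\lfloor s/\alpha_0\rfloor\tau_0$ a.s.

Suppose that $k<K$. Pick marks $\mathbf a=(a,\sigma_a,\sigma_a/k)$ and $\mathbf b=(b,\sigma_b,\sigma_b/K)$ in the support, with $\sigma_a,\sigma_b>0$. We claim that $ia+jb\le s$ implies $i/k+j/K\le1$.

To prove this, run $i$ streams of back-to-back $\mathbf a$-jobs and $j$ streams of $\mathbf b$-jobs side by side, each until it passes time $y$. List the jobs in order of start time to form a word $w$. Then $T(w)\ge y(i/k+j/K)$, while (F3) gives $Z(w)\le y+\max(\sigma_a,\sigma_b)$. Letting $y\to\infty$ in (5) proves the claim.

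The pairs $(i,j)=(k,1)$ and $(1,K-1)$ violate the inequality, so $ka+b>s$ and $a+(K-1)b>s$. In the pile of the word $(\mathbf b^{K-1}\mathbf a^k)^n$, each group of equal jobs therefore starts exactly when the previous group ends. This word has $Z-T=n\sigma_b/K$, contradicting (5).

Hence $k=K$ and $\sigma_0=k\tau_0$. The Loynes solution of the $k$-server queue is finite, with largest coordinate $M_n^s$, and it satisfies (3). Stationarity forces $I_0=0$ a.s. If $k\ge2$ and $\sigma_0$ is unbounded, finite energy gives $\mathbb P(\tau_0>M_0^s)>0$. On this event a server that does not take job 0 idles, a contradiction. So the input is balanced. ∎

### 5.2 General Stationary Ergodic Input

We now drop finite energy. To vary the arrival rate, replace every $\tau_n$ by $u\tau_n$. This leaves $\gamma$ unchanged, and the new rate is below $\lambda_c$ exactly when $u>u_c:=\gamma/\mathbb E\tau_0$.

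**Theorem 2.** *Under the assumptions of Section 3.1 alone, the system with inter-arrival times $u\tau_n$ is strongly stable for Lebesgue-almost every $u>u_c$.*

*Proof.* A superscript $[u]$ indicates the scaling. Let $T_n=\tau_{-n}+\dots+\tau_{-1}$, so that $T_n\to\infty$ a.s. For $0<u'<u$,

$$F^{[u']}_{-n,0}(x)\ \ge\ F^{[u]}_{-n,0}\big(x+(u-u')T_nU\big). \tag{6}$$

Indeed, in the recursion for $D$ in (1), both sides start from the same vector, and the arrival times satisfy $u't_j\ge ut_j$ for $j\le0$.

The function $u\mapsto M_0^{[u]}$ is nonincreasing and a.s. finite on $(u_c,\infty)$. Monotone functions are differentiable almost everywhere. By Fubini's theorem, for almost every $u$ this function is a.s. differentiable at $u$. Fix such a $u$ and omit its superscript.

Let $x\in\mathcal B_{-n}(r)$, with $\delta=r/T_n<u-u_c$. Then $x\le M_{-n}^{[u-\delta]}+rU$ and $x+rU\ge M_{-n}^{[u+\delta]}$. Two applications of (6) give
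$$M_0^{[u+\delta]}\le F_{-n,0}(x)\le M_0^{[u-\delta]} .$$
Write $\varphi_n(r)$ for the diameter of $F_{-n,0}(\mathcal B_{-n}(r))$. By differentiability, there are random $C<\infty$ and $\eta>0$ such that

$$\varphi_n(r)\le Cr/T_n\qquad\text{whenever }r/T_n\le\eta. \tag{7}$$

Each coordinate of $F_{-n,0}(M_{-n}+rU)-F_{-n,0}((M_{-n}-rU)^+)$ is a continuous piecewise linear function of $r$ that vanishes at $0$. It has finitely many pieces, all with integer slopes. Once $T_n>C$, (7) forces it to vanish for small $r$. Hence $\rho>0$.

For any fixed $r$, (7) also gives $\varphi_n(r)<\rho$ for large $n$. The image of $\mathcal B_{-n}(r)$ contains $M_0$, so this implies $R_{-n}\ge r$. Thus $\rho=\infty$, and Lemma 2 applies. ∎

**Remark 2 (Exceptional rates occur).** The following example is of the type given by Loynes [6]. Take $s=2$, $\alpha_n=1$ and $\tau_n=1$, and let the service times alternate between $2$ and $3/2$, with a uniformly chosen phase. Then $\gamma=7/8$. For every $x\in[0,1/2]$, the workload can alternate between $(x,1/2)$ and $(0,1+x)$. So Theorem 2 cannot hold at every rate, and finite energy cannot simply be dropped from Theorem 1.

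## 6 Perfect Sampling

In this section the marks are i.i.d.

### 6.1 A Stationary Majorant

Fix integers $m,L\ge1$, and put $h=L/m$ and $v_0=mL$. For a word of $L$ marks, compute $\hat Z$ and $\hat T$ like $Z$ and $T$, after rounding service times up and inter-arrival times down to multiples of $1/m$. Then $Z\le\hat Z\le Z+h$ and $T-h\le\hat T\le T$. Define
$$A=\Big\lceil h^{-1}\max\big(0,\ \hat Z-v_0,\ \hat Z-\hat T+h\big)\Big\rceil .$$
Let $A_j$ be its value on the word $w_j=(\xi_{jL},\dots,\xi_{jL+L-1})$. If $\mathbb EA<1$, the single-server recursion

$$Q_{j+1}=(Q_j-1)^++A_j \tag{8}$$

has a unique stationary solution, which is a function of the past values of $A$ [6]. Set $V_j=v_0+hQ_j$.

**Lemma 4.** *There are $m,L$ with $\mathbb EA<1$ if and only if $\lambda<\lambda_c$. For any such pair,*
$$F_{jL,(j+1)L}(V_jU)\le V_{j+1}U\qquad\text{and}\qquad M_{jL}\le V_jU .$$

*Proof.* We have $hA\ge Z-T+h$. So $\mathbb EA<1$ implies $L\gamma\le\mathbb EZ<\mathbb ET=L/\lambda$.

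Conversely, let $\lambda<\lambda_c$. Fix $m$ with $\gamma+1/m<m$ and $\gamma+3/m<1/\lambda$. As $L\to\infty$, we have $Z/L\to\gamma$ and $T/L\to1/\lambda$, so $\mathbb P(A>0)\to0$. Moreover,

$$A\le3+\frac mL\sum_{i=0}^{L-1}\sigma_i, \tag{9}$$

and the right side is uniformly integrable in $L$. Hence $\mathbb EA\to0$.

For the domination, consider a system that receives the word $w_0$ and starts from $(v\vee T)U$. The maxima in (1) never affect it, so $F_{0,L}(vU)^s\le(v-T)^++Z$. For $v=V_0$, this is at most
$$\max(\hat Z,\ v_0+hQ_0+\hat Z-\hat T)\le v_0+h\big((Q_0-1)^++A_0\big)=V_1 .$$
The same holds for every $j$. Iterating from the empty state in the remote past gives $M_{jL}\le V_jU$. ∎

### 6.2 The Perfect Sampling Algorithm

Put $p_n=\mathbb P(A=n)$. When $\mathbb EA<1$ we have $p_0>0$, and the stationary law $\pi$ of (8) is determined recursively by

$$\pi_0=1-\mathbb EA,\qquad \pi_n=\sum_{i=0}^{n+1}\pi_i\,p_{n-(i-1)^+}. \tag{10}$$

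Call $\mu$ *computable* if we can draw from it and can evaluate the following to any prescribed accuracy: $\mathbb E\sigma_0$, and the probability of each box $\{\alpha=c,\ \sigma\in I,\ \tau\in I'\}$, where $I$ and $I'$ are intervals with rational or infinite endpoints. As usual, we allow uniform random variables and exact arithmetic on sampled numbers.

**Algorithm 1.**

1. Search for $m,L$ with $\mathbb EA<1$, interleaving the candidate pairs and increasing the accuracy.
2. Draw $Q_0$ from $\pi$, and set $j=1$.
3. Extend the stored past back to index $-j$, as follows. Given $Q_{l+1}=n$, draw $Q_l=i$ with probability $\pi_ip_{n-(i-1)^+}/\pi_n$. Then draw independent words from $\mu^{\otimes L}$ until one has $A=n-(i-1)^+$, and store it as $w_l$.
4. If $F_{-jL,0}(0)=F_{-jL,0}(V_{-j}U)$, return this vector. Otherwise double $j$ and go to step 3.

**Theorem 3.** *Under the assumptions of Section 3.1, let the marks be i.i.d. with a computable law, and let $\lambda<\lambda_c$. Then Algorithm 1 halts almost surely, and its output has exactly the stationary law of the workload vector. If also $\mathbb E\sigma_0^2<\infty$, the number of past jobs that it stores has finite mean.*

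*Proof.* **The steps can be carried out.** The event $\{A\le n\}$ requires every rounded service time to be at most $v_0+hn$. It depends on each rounded inter-arrival time only through its minimum with $v_0+h$. It is therefore a finite disjoint union of products of boxes, and $p_n$ can be evaluated to any accuracy.

By (9) and convexity, $\mathbb E(A-n)^+\le\mathbb E(m\sigma_0+3-n)^+$. This bound can be evaluated and tends to zero. So $\mathbb EA$, and then $\pi$, can also be evaluated to any accuracy. Step 1 ends by Lemma 4. Each discrete draw compares a uniform variable with partial sums, and a.s. needs only finite accuracy. Each rejection loop has positive acceptance probability.

**The output is exact.** Steps 2 and 3 run the stationary chain (8) backward in time. The paths of $Q$ and $A$ determine each other. Given them, the words are independent, with laws $\mu^{\otimes L}(\,\cdot\mid A=A_l)$. So the stored variables have the joint law of the true input and its majorant. By Lemma 4,
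$$F_{-jL,0}(0)\le M_0\le F_{-jL,0}(V_{-j}U),$$
and these intervals are nested in $j$. Any output therefore equals $M_0$.

**The algorithm halts.** Let $J$ be the least $j$ for which the two bounds agree. By stationarity and Theorem 1(a),

$$\mathbb P(J>j)=\mathbb P\big(F_{0,jL}(0)\ne F_{0,jL}(V_0U)\big)\longrightarrow0. \tag{11}$$

The algorithm stores at most $2LJ$ jobs.

**The mean of $J$.** Suppose that $\mathbb E\sigma_0^2<\infty$. Then $\mathbb EA^2<\infty$ by (9), so $\mathbb EQ_0<\infty$ by the Pollaczek–Khinchine formula. By Theorem 1(a), there is an $r$ such that $F_{0,rL}(0)=F_{0,rL}(v_0U)$ with positive probability.

Going forward from index 0, wait until $Q=0$, and test whether the next $r$ words merge $0$ and $v_0U$. If they do not, wait again until $Q=0$ and repeat. The mean time for $Q$ to reach $0$ from $n$ is $n/(1-\mathbb EA)$. Hence the initial wait has finite mean, and the later rounds are i.i.d. with finite mean length. The number of rounds is geometric, so by Wald's identity the first success has finite mean time. The two trajectories in (11) have met by then, and so $\mathbb EJ<\infty$. ∎

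**Remark 3 (Cost).** Theorem 3 does not bound the total running time. The finite sums defining $p_n$ can be exponentially long in $L$, and the rejection step has infinite mean cost when $A$ is unbounded. If $\mu$ can also be sampled conditionally on a box, rejection is unnecessary: one draws a product of boxes and then $L$ marks.

## 7 Conclusion

For i.i.d. and other finite-energy inputs, the condition $\lambda<\lambda_c$ of [1] is exactly the condition for coupling with a unique finite stationary regime. Among these inputs, only the balanced ones keep the workload tight at the threshold. Without finite energy, coupling still holds at almost every subcritical rate. For i.i.d. input with a computable law, the sub-perfect samples of [1] can be replaced by perfect ones throughout the stability region.

Two problems remain open. One is to find a sampler with a good running-time bound. The other is to extend Lemma 3 to several resource types, where the servers can no longer be arranged in a single row.
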